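# Characterization of Optimal Rate Trade-offs for SGD and Fixed-Coefficient Momentum under Unknown Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Van Dijk, Nguyen, Nguyen and Phan describe smooth convex stochastic problems by a curvature $h\in(0,1]$ and show that SGD, with step sizes tuned to $h$, converges with exponent $1/(2-h)$. We determine which exponents a single method can achieve across all curvatures if it combines past stochastic gradients with coefficients fixed in advance. Error is the expected squared distance from the queried iterate to the minimizers, in the worst case over problems and dimensions.

No step size sequence improves the tuned exponents at one curvature without losing at another. Momentum does, and its exact limit depends on whether the minimizer is unique. For example, among methods that are optimal at curvature $1/2$, the best exponent at curvature $1$ is $2/3$ for SGD, $7/9$ with momentum, and $5/6$ with momentum when minimizers are unique. No fixed-coefficient method is optimal at two curvatures.

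## 1 Introduction

Consider the problem

$$\min_{w\in\mathbb R^d}\ \{F(w)=\mathbb E[f(w;\xi)]\},\tag{1}$$

accessed through independent samples $\xi_0,\xi_1,\dots$. Stochastic gradient descent (SGD) iterates $w_{t+1}=w_t-\eta_t\nabla f(w_t;\xi_t)$ (Robbins & Monro, 1951).

Van Dijk et al. (2019) interpolate between plain and strong convexity by a curvature $h$: near the optimum, the squared distance to the minimizers is at most a constant times the $h$-th power of the objective gap. Their Theorem 3 uses step sizes of order $t^{-1/(2-h)}$. It bounds the expected squared distance by $O(t^{-h/(2-h)})$, and the expected gap averaged over iterations $t+1,\dots,2t$ by $O(t^{-1/(2-h)})$.

For known $h$, these exponents agree with the lower bounds of Ramdas & Singh (2013). The remaining room for improvement is in the need to know $h$. We ask how fast a method tuned to one curvature can be at the others.

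We keep the assumptions of van Dijk et al.

**Assumption 1.** Each $f(\cdot;\xi)$ is convex with an $L$-Lipschitz gradient, and $\mathbb E[\nabla f(w;\xi)]=\nabla F(w)$.

**Assumption 2.** The set $\mathcal W^*$ of minimizers of $F$ is nonempty, and $N=\sup_{w_*\in\mathcal W^*}\mathbb E\|\nabla f(w_*;\xi)\|^2$ is finite.

**Contributions and Outline.**

1. Theorem 1 (Sec. 4) gives three lower bounds. One covers SGD with arbitrary predetermined step sizes, one covers all fixed-coefficient linear methods, and one covers such methods on problems with a unique minimizer.
2. Theorem 2 (Sec. 4) matches each bound in the exponent, at all curvatures simultaneously. The step sizes of van Dijk et al. match the first. A method with momentum at several time scales matches the other two.
3. Uniqueness of the minimizer makes no difference for SGD, but it changes the best exponents for momentum. The separating examples have an $\ell_1$ ball as their set of minimizers (Sec. 3).

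Proofs and related works are in the supplementary material.

## 2 Convex Optimization with Fixed Coefficients

Write $\operatorname{dist}(w)$ for the Euclidean distance to $\mathcal W^*$, and put

$$Y_t=\operatorname{dist}(w_t)^2,\qquad E_t=F(w_t)-F_{\min}.$$

**Definition 1.** A *linear method* is an array of real numbers $(H_{t,i})_{0\le i<t}$, independent of the problem and the samples. From a given $w_0$ it computes

$$w_t=w_0-\sum_{i<t}H_{t,i}\nabla f(w_i;\xi_i).$$

SGD is the case $H_{t,i}=\eta_i$, where the $\eta_i$ may be nonmonotone, large or negative. The definition also includes predetermined schedules of momentum, mini-batches and restarts. As in van Dijk et al., error is measured at the points where gradients are queried.

We regard $H$ as a strictly lower triangular matrix with rows $H_t$, and define

$$\sigma_t=\max_{u\le t}\|H_u\|_1 .$$

For SGD we use the following known recurrence.

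**Lemma 1** (van Dijk et al., 2019, from their Lemma 1). *Under Assumptions 1 and 2, if $0<\eta_t\le 1/(2L)$, then*

$$\mathbb E[Y_{t+1}]\le \mathbb E[Y_t]-\eta_t\mathbb E[E_t]+2N\eta_t^2 .$$

## 3 Convex Flavors and Rate Profiles

**Definition 2.** For $h\in(0,1]$ and $B\ge1$, the class $\mathcal P_h(B)$ consists of all problems, in any dimension, that satisfy Assumptions 1 and 2 with $L,N,Y_0\le B$ and

$$\operatorname{dist}(w)^2\le\omega(F(w)-F_{\min})\quad\text{for all }w,\qquad \omega(x)=B(x^h+x).$$

The functions $\omega_{h,r,\mu}$ of van Dijk et al. are within constant factors of $x^h+x$. Definition 2 therefore expresses their curvature $h$ over $\mathbb R^d$.

**Definition 3.** A method has *rate* $a>0$ at curvature $h$ if, for every $B$,

$$\sup_{\mathcal P_h(B)}\mathbb E[Y_t]=O(t^{-ha}).$$

Its *profile* $\alpha(h)$ is the supremum of its rates at $h$, or $0$ if there are none.

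With this normalization the tuned rate is $1/(2-h)$. Jensen's inequality gives $\mathbb E[Y_t]\le\omega(\mathbb E[E_t])$, so a uniform bound $\mathbb E[E_t]=O(t^{-a})$ implies rate $a$. Our lower bounds therefore also apply to the last-iterate objective gap.

The hard examples are built from the function $\psi_h$ on $[0,\infty)$ given by

$$\psi_h(0)=0,\qquad \psi_h'(x)=\min\{x^{2/h-1},\,x\}.$$

A flat objective forces the coefficients to be large.

**Lemma 2.** *If a linear method has rate $a$ at curvature $h<1$, even only on problems with a unique minimizer, then $1+\sigma_t=\Omega(t^{(1-h)a})$.*

Noise forces them to be small. For $g\in(0,1]$ and $R\ge0$, let $\mathcal K_R=\{w:\|w\|_1\le R\}$ and

$$F_R(w)=\psi_g(\operatorname{dist}(w,\mathcal K_R)).$$

With $e_0,e_1,\dots$ the coordinate vectors, define the deterministic sequence

$$x^R_t=-\sum_{i<t}H_{t,i}\big(\nabla F_R(x^R_i)+e_i\big).\tag{2}$$

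**Lemma 3.** *Suppose a linear method has rate $b$ at curvature $g$. There is a constant $C$ such that, for all $t$ and $R$,*

$$\operatorname{dist}(x_t^R,\mathcal K_R)\le\rho_t:=C(t+1)^{-gb/2},\qquad \|\nabla F_R(x^R_t)\|\le\gamma_t:=\rho_t^{2/g-1}.$$

*If the rate holds only on problems with a unique minimizer, these bounds hold for $R=0$.*

Both lemmas are proved in supplement A.

## 4 Expected Convergence Rates

We consider three settings and attach a number $p$ to each.

| Setting | Methods | Problems used in Definition 3 | $p$ |
|---|---|---|---|
| (S) | SGD | all, or only those with a unique minimizer | $1$ |
| (L) | linear methods | all | $3/2$ |
| (U) | linear methods | those with a unique minimizer | $2$ |

For $s\in[0,1/2]$ define

$$\Phi_{p,s}(h)=\min\left\{\frac{s}{1-h},\ \frac{p-s}{p+(p-1)(1-h)}\right\},$$

where the first entry is omitted at $h=1$.

**Theorem 1.** *In each setting, every method satisfies*

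$$(1-h)\,\alpha(h)+\big(p+(p-1)(1-g)\big)\,\alpha(g)\le p\qquad\text{for all }h,g\in(0,1].\tag{3}$$

*Moreover, $\alpha\le\Phi_{p,s}$ on $(0,1]$ for some $s\in[0,1/2]$.*

**Theorem 2.** *In each setting and for each $s\in(0,1/2]$, some method has profile exactly $\Phi_{p,s}$. For every $h$, $B$ and $0<a<\Phi_{p,s}(h)$, it also satisfies*

$$\frac1t\sum_{i=t+1}^{2t}\mathbb E[E_i]=O(t^{-a}),$$

*uniformly over the problems of $\mathcal P_h(B)$ in that setting. In (S), any positive step sizes of order $(t+1)^{s-1}$ have these properties.*

The remaining case $s=0$ describes methods with no polynomial rate at any $h<1$. The proofs are in supplements B and C.

The method for (L) and (U) runs Algorithm 1 in epochs of length $n=1,2,4,\dots$. Each epoch starts from the output of the previous one.

> **Algorithm 1: one epoch of multiscale momentum**
>
> **Input:** a point $w$, integers $n,J\ge1$, and parameters $p\in(1,2)$ and $s$.
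>
> **Initialize:** $Q=n^{1/J}$. For $0\le j\le J$, set $\tau_j=nQ^{-j}$, $c_j=n^{1-s}Q^{j(p-1)}$ and $v_j=0$.
>
> **Repeat $n$ times:**
> 1. Query $u=\nabla f(w;\xi)$ with a fresh sample.
> 2. Set $\nu=\big(\sum_{j=0}^J c_jv_j-u\big)\big/\sum_{j=0}^Jc_j$.
> 3. Update $w\leftarrow w+\nu$, and $v_j\leftarrow v_j+(\nu-v_j)/\tau_j$ for $1\le j\le J$.
>
> **Output:** the mean of the $n$ queried points.

The vector $v_0$ stays zero. Each other $v_j$ averages recent moves over about $\tau_j$ iterations. The analysis selects a level $k$ suited to the curvature and treats the method as perturbed SGD with step size about $1/c_k$. The algorithm does not need to know $k$.

**Lemma 4.** *For every $J\ge1$ and $p\in(1,2)$ there is an $n_0(J,p)$ with the following property. Let $n\ge n_0(J,p)$ and $s\in(0,1/2]$, and take a problem in $\mathcal P_h(B)$ with $B\le J$. Assume that $p\le3/2$ or that the minimizer is unique. Let $\epsilon>0$ satisfy*

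$$\Gamma:=\frac{n^s\epsilon}{\omega(\epsilon)}\ge Q,\qquad n^{1-s}\,\Gamma^{(p-1)/p}\,\frac{\epsilon}{1+\epsilon}\ge Q^6.\tag{4}$$

*Suppose the starting point is independent of the epoch's samples and has expected gap at most $\epsilon$. Then every queried point has $\mathbb E[\operatorname{dist}(w)^2]\le Q^3\omega(\epsilon)$, and the mean of the expected gaps at the queried points is at most $\epsilon/2$.*

To interpret the theorems, note that $\Phi_{p,s}(h)\le1/(2-h)$, with equality exactly when $s=(1-h)/(2-h)$. Thus **no linear method is optimal at two different curvatures**.

Now tune to $h_0<1$ by taking $s=(1-h_0)/(2-h_0)$. In (S) this gives the step sizes of van Dijk et al. For $h\le h_0$ the three profiles coincide. For every $h>h_0$ they increase strictly with $p$. The best exponents at curvature $1$ are as follows.

| Tuning | (S) | (L) | (U) |
|---|---|---|---|
| general $s$ | $1-s$ | $1-2s/3$ | $1-s/2$ |
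| $h_0=1/2$, so $s=1/3$ | $2/3$ | $7/9$ | $5/6$ |
| $h_0\downarrow0$, so $s=1/2$ | $1/2$ | $2/3$ | $3/4$ |

## 5 Conclusion

The step sizes $t^{-1/(2-h_0)}$, $0<h_0<1$, have profiles that no other step size sequence dominates. Momentum keeps their exponents at curvatures up to $h_0$ and improves them at every higher curvature. At curvature $1$ it recovers exactly one third of the lost exponent in general, and exactly one half when minimizers are unique.

These results determine exponents and leave factors $t^{o(1)}$ open. The hard problem and its dimension may depend on $t$. The lower bounds do not cover coefficients chosen from observed gradients, or an output sequence separate from the queried points.

## References

- Arjevani, Y. and Shamir, O. On the iteration complexity of oblivious first-order optimization algorithms. ICML, 2016.
- Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*. Springer, 1995.
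- Carleman, T. Zur Theorie der linearen Integralgleichungen. *Math. Z.*, 1921.
- Ge, R., Kakade, S., Kidambi, R., and Netrapalli, P. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. NeurIPS, 2019.
- Ghadimi, E., Feyzmahdavian, H. R., and Johansson, M. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.
- Jiang, L., Tang, K., and Zhang, Z. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
- Johnstone, P. and Moulin, P. Faster subgradient methods for functions with Hölderian growth. *Math. Program.*, 2020.
- Juditsky, A. and Nesterov, Y. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.
- Kornowski, G. and Shamir, O. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
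- Lucas, J., Sun, S., Zemel, R., and Grosse, R. Aggregated momentum: stability through passive damping. ICLR, 2019.
- Nguyen, P. H., Nguyen, L. M., and van Dijk, M. Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD. arXiv:1810.04723, 2018.
- Ramdas, A. and Singh, A. Optimal rates for stochastic convex optimization under Tsybakov noise condition. ICML, 2013.
- Robbins, H. and Monro, S. A stochastic approximation method. *Ann. Math. Statist.*, 1951.
- van Dijk, M., Nguyen, L. M., Nguyen, P. H., and Phan, D. T. Characterization of convex objective functions and optimal expected convergence rates for SGD. ICML, 2019. arXiv:1810.04100.
- Wang, A. L. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863, 2025.
- Yarotsky, D. Corner gradient descent. Preprint, 2025.
- Zames, G. and Falb, P. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

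# Supplementary Material

## A Hard Objective Functions

The function $w\mapsto\psi_h(\|w\|)$ is convex, and its gradient is $(2/h-1)$-Lipschitz. Also $\psi_h(x)\ge\frac h2\min\{x^{2/h},x^2\}$, so

$$x^2\le\tfrac2h\big(\psi_h(x)^h+\psi_h(x)\big).\tag{5}$$

**Proof of Lemma 2.** Take the noiseless scalar problem $F(w)=\psi_h(|w|)$ with $w_0=r\le1/2$. It lies in $\mathcal P_h(2/h)$.

If $\sigma_t(2r)^{2/h-1}\le r/2$, induction on $u$ gives $|w_u-r|\le r/2$ for all $u\le t$. This condition holds for $r=c(1+\sigma_t)^{-h/(2-2h)}$ with a small constant $c=c(h)>0$. Hence

$$Y_t\ge\frac{c^2}{4}(1+\sigma_t)^{-h/(1-h)}.$$

Comparison with $O(t^{-ha})$ proves the lemma. ∎

**Proof of Lemma 3.** Let $\Pi$ be the projection onto $\mathcal K_R$. The function $F_R$ is convex, and $\nabla F_R(w)=\nabla F_0(w-\Pi w)$. Since $I-\Pi$ is nonexpansive, $F_R$ is $(2/g-1)$-smooth.

Fix $t\ge1$ and take $d=t^2$. Let $\xi$ be uniform on the $2d$ signed coordinate vectors, and set

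$$f(w;\xi)=F_R(w)+\langle\xi,w\rangle,\qquad w_0=0.$$

By (5), this problem belongs to $\mathcal P_g(2/g)$ for every $R$. Its set of minimizers is $\mathcal K_R$, a single point when $R=0$.

With probability at least $1-\binom t2/d\ge1/2$, the first $t$ samples use distinct coordinates. The map $\nabla F_R$ commutes with signed permutations and does not enlarge supports. On this event, $w_t$ is therefore a signed permutation of $x_t^R$. It follows that

$$\operatorname{dist}(x^R_t,\mathcal K_R)^2\le2\,\mathbb E[Y_t].$$

This gives the first bound, uniformly in $R$. The second follows from $\psi_g'(x)\le x^{2/g-1}$. ∎

## B Proof of the Lower Bounds

In B.1–B.3 we assume rate $a$ at $h<1$ and rate $b$ at $g$, where $0<b<1/(2-g)$. We prove

$$(1-h)a+\big(p+(p-1)(1-g)\big)b\le p.\tag{6}$$

In the notation of Lemma 3, $\gamma_t^2\asymp t^{-b(2-g)}$ and $\rho_t\gamma_t\asymp t^{-b}$.

For $R=0$ we can write $\nabla F_0(x_i^0)=\lambda_ix_i^0$, where

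$$0\le\lambda_i\le\ell_i:=\min\{1,\rho_i^{2/g-2}\}.$$

Let $X$ be the strictly lower triangular matrix with rows $x^0_i$, and let $\Lambda=\operatorname{diag}(\lambda_i)$. Equation (2) becomes

$$X=-H(I+\Lambda X).\tag{7}$$

Row $i$ of $X$ has norm at most $\rho_i$. Row $i$ of $\Lambda X$ has norm at most $\gamma_i$.

### B.1 SGD

Here $x^0_{t+1}=(1-\eta_t\lambda_t)x_t^0-\eta_te_t$, and $e_t$ is orthogonal to $x_t^0$. Thus

$$\|x^0_{t+1}\|^2\ge\|x_t^0\|^2-2|\eta_t|\rho_t\gamma_t+\eta_t^2 .$$

Put $S=\sum_{n\le t<2n}|\eta_t|$. Summing and using Cauchy–Schwarz gives $S^2/n\le\rho_n^2+2\rho_n\gamma_nS$. Therefore

$$S\le\rho_n\sqrt n+2n\rho_n\gamma_n=O(n^{1-b}),$$

where we used $b(2-g)<1$. Summing over dyadic blocks gives $\sigma_t=O(t^{1-b})$. Lemma 2 yields (6) with $p=1$. Only problems with a unique minimizer were used.

### B.2 Linear Methods

We first bound the weight given to recent gradients. We then choose $\mathcal K_R$ so that the iterates feel no restoring force until shortly before time $t$.

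Let $\tau=\lfloor1/(16\gamma_t^2)\rfloor-1$ and $\mathcal I=\{t-\tau,\dots,t\}$. Then $\tau\to\infty$ and $\tau=o(t)$. For large $t$, all $i\in\mathcal I$ satisfy $\rho_i\le2\rho_t$ and $\gamma_i\le2\gamma_t$, so

$$\sum_{i\in\mathcal I}\gamma_i^2\le\tfrac14.\tag{8}$$

The matrices in (7) are lower triangular, so (7) also holds for their principal blocks on $\mathcal I$. By (8), the block of $I+\Lambda X$ has an inverse of norm at most $2$. Hence

$$\Big(\sum_{i\in\mathcal I}H_{u,i}^2\Big)^{1/2}\le4\rho_t\qquad(u\in\mathcal I).\tag{9}$$

Choose $R=\sigma_{t-\tau}$. By induction, for $u\le t-\tau$ we have $x_u^R=-H_u\in\mathcal K_R$ and $\nabla F_R(x_u^R)=0$. For $u\in\mathcal I$, equations (2), (8) and (9) give

$$\|x_u^R+H_u\|\le\sum_{i\in\mathcal I}|H_{u,i}|\,\gamma_i\le2\rho_t .$$

By Lemma 3, $-H_u$ is within distance $4\rho_t$ of $\mathcal K_R$. It has at most $t$ nonzero entries, so $\|H_u\|_1\le R+4\rho_t\sqrt t$. We conclude that

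$$\sigma_t\le\sigma_{t-\tau}+4\rho_t\sqrt t .$$

Let $\kappa=\frac32-\frac{4-g}{2}b$, which is positive. Then

$$\rho_t\sqrt t\asymp\tau t^{\kappa-1}\asymp t^\kappa-(t-\tau)^\kappa .$$

Induction on $t$ gives $\sigma_t=O(t^\kappa)$. Lemma 2 yields (6) with $p=3/2$.

### B.3 Linear Methods with a Unique Minimizer

Now only $R=0$ is available. Let $P_t(z)$ be the iterate $w_t$ on the noiseless scalar objective $zw^2/2$, started from $w_0=1$. It is a polynomial with $P_t(0)=1$. We show that on $[0,\ell_t]$ it is close to a polynomial of much lower degree.

Restrict all matrices to indices $0,\dots,t$. By (7), the vector of these polynomials is

$$P(z)=(I+zH)^{-1}\mathbf 1=(I+\Lambda X)\big(I+(\Lambda-zI)X\big)^{-1}\mathbf 1 .\tag{10}$$

Let $A$ be any strictly lower triangular complex matrix with row norms $\beta_i$. If $(I+A)x=y$, then $|x_i|^2\le2|y_i|^2+2\beta_i^2\sum_{l<i}|x_l|^2$. Iterating gives

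$$\|x\|^2\le2\|y\|^2\exp\Big(2\sum_i\beta_i^2\Big).\tag{11}$$

The sequence $\ell_i$ is nonincreasing. So for complex $|z|\le2\ell_t$, row $i$ of $(\Lambda-zI)X$ has norm at most $3\ell_i\rho_i\le3\gamma_i$. Equations (10) and (11) give

$$|P_t(z)|\le(1+\gamma_t)\sqrt{2(t+1)}\,\exp\Big(9\sum_{i\le t}\gamma_i^2\Big)\le\exp\big(O(t^{1-b(2-g)})\big).$$

By Cauchy's estimates, the Taylor polynomial $\widetilde P$ of degree $D$ differs from $P_t$ on $[0,\ell_t]$ by at most $2^{-D}$ times this bound. Choose $1\le D=O(t^{1-b(2-g)})$ so that the error is at most $1/10$.

Put $\mu_t=\max_{[0,\ell_t]}|P_t|\ge1$. Markov's inequality (Borwein & Erdélyi, 1995) says that a real polynomial of degree at most $D$, bounded by $M$ on an interval of length $\ell$, has derivative bounded by $2D^2M/\ell$ there. Thus $P_t$ varies by at most $0.2+0.22\mu_t\le\mu_t/2$ on $[0,\ell_t/(10D^2)]$. Consequently there is a $\lambda\le\ell_t$ with

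$$|P_t(\lambda)|\ge\frac{\mu_t}2,\qquad \lambda\ge\frac{\ell_t}{10D^2}=\Omega\big(t^{-2+(3-g)b}\big).\tag{12}$$

Take the noiseless problem whose objective is even, vanishes at $0$, and has derivative $\max\{\lambda w,\psi_h'(w)\}$ for $w\ge0$. This objective equals $\lambda w^2/2$ on $[-r,r]$, where $r=\lambda^{h/(2-2h)}\le1$. Start at

$$w_0=r/\bar\mu_t,\qquad \bar\mu_t=\max_{u\le t}\mu_u.$$

The problem lies in $\mathcal P_h(2/h)$ and has a unique minimizer.

For $u\le t$ we have $\lambda\le\ell_u$, so $|P_u(\lambda)|\le\bar\mu_t$. By induction, the iterates up to time $t$ stay in $[-r,r]$ and equal $w_0P_u(\lambda)$. Rate $a$ and (12) now imply

$$\left(\frac{\mu_t}{\bar\mu_t}\right)^2=O\big(t^{-ha}r^{-2}\big)=O\Big(t^{\frac h{1-h}\left[2-(3-g)b-(1-h)a\right]}\Big).$$

If (6) failed for $p=2$, then $\mu_t/\bar\mu_t\to0$. The running maximum $\bar\mu_t$ would eventually be constant, and so $\mu_t\to0$. This contradicts $\mu_t\ge1$.

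### B.4 Proof of Theorem 1

We first show $\alpha(h)\le1/(2-h)$. For $h<1$, a larger rate $a$ contradicts (6) with $g=h$ and $b\uparrow1/(2-h)$.

For $h=1$, take $f(w;\xi)=w^2/2+\xi w$ with uniform signs $\xi$ and $w_0=1$. With $T=(I+H)^{-1}H$, we have $w_t=1-\sum_{i<t}T_{t,i}(1+\xi_i)$. Therefore

$$\mathbb E[w_t^2]=\Big(1-\sum_{i<t}T_{t,i}\Big)^2+\sum_{i<t}T_{t,i}^2\ge\frac1{t+1}.$$

These bounds give (3) whenever one of its two terms vanishes. Otherwise, let $a\uparrow\alpha(h)$ and $b\uparrow\alpha(g)$ in (6).

Finally, put $s=\sup_h(1-h)\alpha(h)\le1/2$. Its definition and (3) give $\alpha\le\Phi_{p,s}$. ∎

## C Proof of the Convergence Rates

We normalize $F_{\min}=0$. In C.1 and C.2, implied constants depend only on $J$ and $p$, and $n$ is sufficiently large in terms of these.

### C.1 Recurrence for the Momentum Vectors

Write $\Delta$ for the change in one step and $\mathbb E_\xi$ for the expectation over that step's sample. Let $G=\nabla F(w)$ and define

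$$\delta=Q^{p-2},\qquad m_j=c_j\tau_j,\qquad C_k=\sum_{j\le k}c_j.$$

Then $m_{j+1}=\delta m_j$, $1/Q\le\delta=o(1)$ and $C_k=(1+o(1))c_k$. For $k<J$ we also have $m_{k+1}/c_k=\delta\tau_k\ge1$. Put

$$M_k=\sum_{j>k}m_jv_j,\qquad K_k=\sum_{j>k}m_j\|v_j\|^2,\qquad \bar v_k=\frac1{C_k}\sum_{j\le k}c_jv_j,$$

$$y_k=w+M_k/C_k,\qquad z_j=w-\tau_jv_j,\qquad Z_j=C_j(y_j-z_j)=M_j+C_j\tau_jv_j .$$

The update satisfies $\sum_{j=0}^Jc_j(\nu-v_j)=-u$. For $k\ge0$ and $j\ge1$, it follows that

$$\Delta y_k=\bar v_k-u/C_k,\qquad \Delta z_j=v_j,\qquad \Delta Z_j=C_{j-1}(\bar v_{j-1}-v_j)-u.\tag{13}$$

In particular, the next value of $z_j$ is $(1-1/\tau_j)z_j+w/\tau_j$, a convex combination. Writing $F_j=F(z_j)$, convexity gives

$$\Delta F_j\le\frac{F(w)-F_j}{\tau_j}\le\langle G,v_j\rangle.\tag{14}$$

**Lemma 5.** *For each $k<J$ there is a nonnegative function $\Psi_k$ of the state such that*

$$\frac{\|M_k\|^2}{2C_k}\le\Psi_k\le O\Big(\delta\tau_kK_k+\frac1{c_k}\sum_{j>k}m_jF_j\Big),\tag{15}$$

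$$\mathbb E_\xi\Delta\Psi_k\le-\tfrac12K_k+O\Big(m_{k+1}\|\bar v_k\|^2+\frac{\mathbb E_\xi\|u\|^2}{c_k}\Big).\tag{16}$$

**Proof.** Expand $\sum_{j>k}Z_j/C_{j-1}=\sum_{j>k}\beta_jv_j$. The coefficients satisfy $0\le\beta_j=O(m_j/c_k)$. Define

$$\Psi_k=\sum_{j>k}\Big(\frac{\|Z_j\|^2}{2C_{j-1}}+\beta_jF_j\Big).$$

For $j>k$, the decay of the $m_j$ gives

$$\|Z_j-m_jv_j\|\le o(1)\sqrt{m_jK_k}.\tag{17}$$

This proves the upper bound in (15). The lower bound follows by Cauchy–Schwarz from the telescoping identity

$$\frac{M_k}{C_k}=\sum_{j>k}\Big(\frac1{C_{j-1}}-\frac1{C_j}\Big)Z_j.$$

By (13) and (14), the terms containing $G$ cancel, leaving

$$\mathbb E_\xi\Delta\Psi_k\le\sum_{j>k}\Big(\langle Z_j,\bar v_{j-1}-v_j\rangle+C_{j-1}\|\bar v_{j-1}-v_j\|^2+\frac{\mathbb E_\xi\|u\|^2}{C_{j-1}}\Big).$$

Let $W=m_{k+1}\|\bar v_k\|^2$. Since $\bar v_{j-1}$ is a convex combination of $\bar v_k,v_{k+1},\dots,v_{j-1}$, we have $m_j\|\bar v_{j-1}\|^2\le W+\delta K_k$. Also $C_{j-1}=o(m_j)$. By (17), the first two terms of the summand total at most

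$$-m_j\|v_j\|^2+o(1)K_k+O\big(\sqrt{K_kW}+W\big).$$

Summing over $j$ and applying Young's inequality gives (16). ∎

### C.2 Proof of Lemma 4

**Choice of level.** Let $k\ge0$ be the largest integer with $Q^{kp+1}\le\Gamma$. Since $\Gamma\le n^s$, we have $k<J$. Maximality gives $\Gamma<Q^{kp+3}$. Together with (4), this yields

$$Q\,\omega(\epsilon)\le\frac{\tau_k\epsilon}{c_k}\le Q^3\omega(\epsilon),\qquad c_k\ge Q^4\,\frac{1+\epsilon}{\epsilon}.\tag{18}$$

**Potential.** Define

$$\mathcal L=\frac{C_k}2\operatorname{dist}(y_k)^2+\Psi_k+\sum_{j>k}\Big(\frac{m_j}{C_k}+\frac{\tau_j}{2J}\Big)F_j,\qquad \mathcal D=F(w)+K_k+\sum_{j>k}F_j.$$

From (15) and $y_k-w=M_k/C_k$,

$$c_k\operatorname{dist}(w)^2=O(\mathcal L),\qquad \mathcal L=O\big(c_k\operatorname{dist}(w)^2+\delta\tau_k\mathcal D\big).\tag{19}$$

Jensen's inequality gives $\mathbb E[\operatorname{dist}(w)^2]\le\omega(\mathbb E\mathcal D)$. Hence (18) and (19) imply

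$$\mathbb E\mathcal D\le(J+1)\epsilon\quad\Longrightarrow\quad\mathbb E\mathcal L=O(\delta\tau_k\epsilon).\tag{20}$$

Let $\pi$ be the projection of $y_k$ onto $\mathcal W^*$. Convexity and (14) give

$$\langle G,y_k-\pi\rangle\ge F(w)+\sum_{j>k}\frac{m_j}{C_k}\Delta F_j .$$

Bound the next squared distance by $\|y_k+\Delta y_k-\pi\|^2$ and expand using (13). Then add (16) and the bounds $\tau_j\Delta F_j\le F(w)-F_j$, weighted by $1/(2J)$. Since $c_k\le m_{k+1}$, we obtain

$$\mathbb E_\xi\Delta\mathcal L\le-\frac{\mathcal D}{2J}+O\Big(\sqrt{c_k\mathcal L}\,\|\bar v_k\|+m_{k+1}\|\bar v_k\|^2+\frac{\mathbb E_\xi\|u\|^2}{c_k}\Big).\tag{21}$$

**Induction.** Number the steps of the epoch by $i$. We prove

$$\text{(a}_i)\quad\mathbb E\mathcal L_i\le\sqrt\delta\,\tau_k\epsilon,\qquad\qquad\text{(b}_i)\quad\mathbb E\mathcal L_{i+1}-\mathbb E\mathcal L_i\le\frac{\epsilon/4-\mathbb E\mathcal D_i}{2J}.$$

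Initially all $v_j$ vanish, so (20) gives (a$_0$). Assume (a) through step $i$ and (b) before step $i$. Maxima over time below range over steps $0,\dots,i$.

By (18) and (19), at these steps

$$\mathbb E[\operatorname{dist}(w)^2]\le\tau_k\epsilon/c_k\le Q^3\omega(\epsilon).\tag{22}$$

Since $\mathbb E_\xi\|u\|^2\le2N+2L^2\operatorname{dist}(w)^2$, equation (18) also gives

$$\mathbb E\|u\|^2/c_k=O(\epsilon/Q)=O(\delta\epsilon).\tag{23}$$

We claim that at step $i$,

$$\mathbb E\|\bar v_k\|^2=O(\epsilon/m_k),\tag{24}$$

with a constant independent of $i$.

Given the claim, Cauchy–Schwarz bounds the expected error term in (21) by $O(\delta^{1/4}\epsilon)$. This proves (b$_i$). If $\mathbb E\mathcal D_i>\epsilon$, the expected potential decreases. Otherwise, (20) and $\delta\tau_k\ge1$ give $\mathbb E\mathcal L_{i+1}=O(\delta\tau_k\epsilon)$. In both cases (a$_{i+1}$) follows.

**Proof of (24) for a unique minimizer.** Each $z_j$ is a convex combination of the epoch's iterates so far. By (22), both $w$ and $z_j$ are within mean squared distance $\tau_k\epsilon/c_k$ of the minimizer. For $1\le j\le k$,

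$$\mathbb E\|v_j\|^2=\frac{\mathbb E\|w-z_j\|^2}{\tau_j^2}\le\frac{4\epsilon}{m_k}.$$

Averaging proves (24).

**Proof of (24) for $p\le3/2$.** We first bound the values $F_l$. For $l>k$, the definition of $\mathcal L$ gives $m_l\mathbb EF_l\le C_k\mathbb E\mathcal L=O(m_k\epsilon)$.

For $1\le l\le k$, put $\chi=\mathbb EF_l+2J\,\mathbb E\mathcal L/\tau_l$. At steps before $i$, (14), (a) and (b) show that its next value is at most

$$(1-1/\tau_l)\chi+(1+2J)\epsilon/\tau_l.$$

Initially $\chi\le(1+2J)\epsilon$, so $\mathbb EF_l=O(\epsilon)$ through step $i$. For every $j<k$, (15) now gives

$$\mathbb E\Psi_j=O\big(\delta\tau_j(\mathbb EK_j+\epsilon)\big).\tag{25}$$

Because $p\le3/2$, the products $c_jm_j$ are nonincreasing in $j$. This is the only use of that restriction. With (23), it gives $\mathbb E\|u\|^2/c_j=O(\epsilon m_{j+1}/m_k)$ for $j<k$.

Let $V_j=\max\mathbb E\|\bar v_j\|^2$ and $S_j=m_{j+1}(V_j+\epsilon/m_k)$. For $j<k$ we have $S_j\ge\epsilon$. By (16), $\mathbb E\Psi_j$ can increase only when $\mathbb EK_j=O(S_j)$, and then by at most $O(S_j)$. Initially $K_j=0$. Thus (25) implies

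$$\max\mathbb E\Psi_j=O(\delta\tau_jS_j).$$

Put $U_j=\max\mathbb E\|M_j\|^2/m_{j+1}^2$, which is finite. The lower bound in (15) yields

$$U_j=O(V_j+\epsilon/m_k)\quad(j<k),\qquad \delta^2U_k=O(\epsilon/m_k),\tag{26}$$

where the second estimate uses $\Psi_k\le\mathcal L$.

On the other hand, $m_lv_l=M_{l-1}-M_l$, so

$$V_0=0,\qquad V_j=O\Big(\max_{l<j}U_l+\delta^2U_j\Big)\quad(1\le j\le k).\tag{27}$$

For $j<k$, substitute (27) into (26) and absorb the term $O(\delta^2U_j)$. Induction over the at most $J$ levels gives $U_j=O(\epsilon/m_k)$ for all $j<k$. Equation (27) at $j=k$ then proves (24).

**Completion.** The induction is complete, and (22) is the distance bound. Summing (b$_i$) and using $\tau_k\le n$ gives

$$\frac1n\sum_{i<n}\mathbb EF(w_i)\le\frac\epsilon4+2J\sqrt\delta\,\epsilon\le\frac\epsilon2 .\qquad∎$$

### C.3 Proof of Theorem 2

Fix $h$, $B$ and $0<a<\Phi_{p,s}(h)$. Note that $a<1$.

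For any linear method, the expected errors at a fixed time are bounded uniformly over $\mathcal P_h(B)$. This follows by induction from $\|\nabla f(w;\xi)\|\le\|\nabla f(w_*;\xi)\|+L\|w-w_*\|$, with $w_*$ the minimizer nearest to $w_0$. It therefore suffices to consider large times.

**Setting (S).** Let $\eta_t\asymp t^{s-1}$, $\epsilon_t=t^{-a}$ and $r_t=\omega(\epsilon_t)$. The conditions on $a$ give

$$\eta_t=o(\epsilon_t),\qquad t\eta_t\epsilon_t/r_t\to\infty,\qquad r_{t+1}\ge\frac t{t+1}r_t.$$

If $\mathbb E[Y_t]\le r_t$, Lemma 1 gives $\mathbb E[Y_{t+1}]\le2r_{t+1}$. Otherwise, concavity of $\omega$ gives $\mathbb E[E_t]\ge\epsilon_t\mathbb E[Y_t]/r_t\ge\epsilon_t$, and so

$$\mathbb E[Y_{t+1}]\le\Big(1-\frac{\eta_t\epsilon_t}{2r_t}\Big)\mathbb E[Y_t]\le\frac t{t+1}\mathbb E[Y_t].$$

Thus $\mathbb E[Y_t]=O(r_t)=O(t^{-ha})$. Summing Lemma 1 bounds the averaged gap by $O(t^{-ha-s}+t^{s-1})=O(t^{-a})$.

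**Settings (L) and (U).** Let $p_J=3/2$ in (L) and $p_J=2-1/(J+1)$ in (U). In the epoch of length $n$, use the largest $J\le n$ with $n\ge n_0(J,p_J)$, or $J=1$ if none exists, and run Algorithm 1 with parameter $p_J$. This defines a linear method independent of $h$ and $B$. As $n\to\infty$, we have $J\to\infty$, $p_J\to p$ and $Q=n^{o(1)}$.

For $\epsilon=n^{-a}$, the left sides in (4) are

$$n^{s-(1-h)a+o(1)}\qquad\text{and}\qquad n^{[\,p-s-a(p+(p-1)(1-h))\,]/p+o(1)}.$$

Both limiting exponents are positive, and both left sides in (4) are nondecreasing in $\epsilon$. So from some epoch length $n_1$ on, Lemma 4 applies with every $\epsilon\ge n^{-a}$.

Choose $A\ge1$ so that the expected gap at the start of the epoch of length $n_1$ is at most $An_1^{-a}$. By Lemma 4 and convexity, the bound on the starting gap halves from each epoch to the next. Since $a<1$, every later epoch starts with expected gap at most $An^{-a}$.

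Lemma 4 now gives $\mathbb E[Y_t]\le t^{-ha+o(1)}$. It also gives the averaged bound, because a window $(t,2t]$ meets a bounded number of epochs, each of length comparable to $t$.

**Equality of profiles.** In all settings we have shown $\alpha\ge\Phi_{p,s}$. Theorem 1 gives $\alpha\le\Phi_{p,s'}$ for some $s'$. Evaluating at $h=1$ forces $s'\le s$, and letting $h\downarrow0$ forces $s'\ge s$. Hence $\alpha=\Phi_{p,s}$. ∎

## D Related Works

**Known curvature.** Ramdas & Singh (2013) determine minimax exponents under a known growth condition. Nguyen et al. (2018) give dimension-independent lower bounds for SGD on strongly convex problems. Johnstone & Moulin (2020) study decaying step sizes under Hölderian growth, and Wang (2025) obtains exact minimax distance bounds for deterministic subgradient-span methods under a general error bound. The lower bounds in these works concern one class at a time. Our upper bound in setting (S) is a routine consequence of Lemma 1 and is included for comparison.

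**Schedules that do not know the horizon.** The closest lower bound we know is that of Ge et al. (2019). For least squares, they show that the final iterate of any step size sequence is infinitely often suboptimal by a factor depending on the condition number. Kornowski & Shamir (2026) prove a polylogarithmic loss for nonsmooth convex problems. Theorem 1 gives losses that are powers of $t$, compares different curvatures, and allows arbitrary linear memory.

**Adaptive methods.** Juditsky & Nesterov (2014) adapt to unknown uniform convexity up to logarithmic factors for a given budget. Jiang et al. (2026) adapt to unknown growth and smoothness with exact gradients. These algorithms lie outside Definition 1, so their guarantees are consistent with Theorem 1.

**Techniques.** Polynomial lower bounds for methods with predetermined coefficients are classical; see Arjevani & Shamir (2016). Inequality (11) is an elementary form of the resolvent estimate of Carleman (1921). In B.3 it replaces the number of iterations by a smaller degree determined by the method's response to noise.

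Lucas et al. (2019) combine several momentum vectors to damp oscillations. Yarotsky (2025) uses long memory of fractional order between one and two to accelerate SGD on quadratics with power-law spectra. Algorithm 1 is related to both ideas. The shifted iterates $y_k$ follow the heavy-ball analysis of Ghadimi et al. (2015), and (14) is in the spirit of the multipliers of Zames & Falb (1968). To our knowledge, the three optimal families of profiles and their dependence on uniqueness of the minimizer are new.
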